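\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\renewcommand\labelenumi{(\roman{enumi})}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\thmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\allowdisplaybreaks

\title{The Price of Anytime Safety in Primal-Dual Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper determines how fast a primal-dual method can solve a
  constrained reinforcement learning problem when none of its iterates
  may violate the constraint. We let the multiplier, the stepsize, and
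  the number of episodes be chosen by any rule that depends on the
  costs observed so far. We show that, on smooth non-convex problems
  and with failure probability polynomially small in $\epsilon$, every
  such method needs $\Omega(\epsilon^{-5/2})$ iterations and
  $\Omega(\epsilon^{-9/2})$ episodes to reach an $\epsilon$-KKT point.
  Both exponents are exact: a proportional-integral multiplier update
  with constant gains attains them, up to one logarithm in the number
  of episodes. Hence no such method can match the $O(\epsilon^{-2})$
  iterations of the safe gradient flow algorithm RL-SGF, even with
  exact data. We trace the gap to one missing scalar. If the
  multiplier update is also given the length of the last policy step,
  it stays safe and needs only $O(\epsilon^{-2})$ iterations and
  $\tilde O(\epsilon^{-4})$ episodes.
\end{abstract}

\section{Introduction}

An agent that learns on a physical system executes its intermediate
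policies, so each of them has to respect the safety constraint. A
reinforcement learning (RL) algorithm with this property is called
anytime safe. \citet{MMC25} obtain one, RL-SGF, by solving a small
convex program built from the gradients of the objective and the
constraint. They observe that its solution is an ordinary gradient
step on the Lagrangian, with a stepsize and a multiplier that depend
on those gradients. Primal-dual methods take the same kind of step,
but set the multiplier by watching the cost. This makes them easy to
attach to an existing policy optimizer. In the experiments of
\citet{MMC25}, however, they violate the constraint for both
initializations of the multiplier. We ask how much of the difference
can be removed by a better dual update. Can some feedback law on the
observed costs produce stepsizes and multipliers as good as those of
RL-SGF? If not, what is the best it can do?

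\smallskip \textsc{Literature Review:} RL-SGF combines the safe
gradient flow \citep{AC24} with the moving balls method \citep{AST10},
and is extended to off-policy data by \citet{MMC25b}. The related
method of \citet{SWF26} tolerates gradient errors when function values
are exact. All of these compute the multiplier from the separate
gradients. Dual ascent \citep{PCCR23} instead integrates the observed
cost. \citet{SAA20} add proportional and derivative terms and report
less overshoot, and \citet{SRZLG24} and \citet{CHBL26} study such
controllers in general constrained optimization. \citet{RL25} prove
local linear convergence of the proportional-integral (PI) update that
we use below. To our knowledge, none of these works shows that a PI
update keeps every iterate of a non-convex problem feasible.

For non-convex problems with a noisy constraint, the log-barrier
method of \citet{UAKK24} reaches an $\epsilon$-KKT point safely with
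$\tilde O(\epsilon^{-7})$ samples. The work closest to ours is that of
\citet{UL25}. Their safe primal-dual method has three nested loops and
uses $\tilde O(\epsilon^{-6})$ samples, the best published bound that
we know. Without constraints, gradient descent needs
$O(\epsilon^{-2})$ iterations and its stochastic version
$O(\epsilon^{-4})$ samples \citep{GL13}. The known lower bounds
\citep{CDHS20,DS20,ACDFSW23} have these same exponents, and so do not
show any cost of safety.

\smallskip \textsc{Statement of Contributions:} We consider all
methods that take Lagrangian gradient steps with bounded coefficients
and choose these coefficients and the batch sizes from the observed
costs. Our main result is that, at high confidence, their optimal
anytime safe complexity is $\Theta(\epsilon^{-5/2})$ iterations and
$\tilde\Theta(\epsilon^{-9/2})$ episodes. First, we give explicit
gains for which a PI update with stepsize $\eta$ never violates the
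constraint if it aims for a slack of order $\eta^2$ plus the
estimation error (Proposition~\ref{prop:safety}). Next, we bound its
average KKT residual (Proposition~\ref{prop:constant}). We then show
that feeding back the length of the last step recovers the rates of
unconstrained gradient descent (Proposition~\ref{prop:adaptive}). Both
variants have a single loop and improve on
$\tilde O(\epsilon^{-6})$. Finally, we prove that no rule based on
costs alone, however adaptive, improves on the exponents of the PI
update (Proposition~\ref{prop:lower}).

\section{Notation}

We write $[K]=\{1,\dots,K\}$ and $[x]_+=\max\{x,0\}$, and
$\norm{\cdot}$ is the Euclidean norm. A Constrained Markov Decision
Process (CMDP) consists of states $s$, actions $a$, a transition law,
an initial distribution, a reward $R_0(s,a,s')$, and a cost
$R_1(s,a,s')$. Policies $\pi_\theta(a|s)$ are indexed by
$\theta\in\real^d$. The letter $C$ denotes a positive constant that
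may change from line to line and depends only on the constants
$B,G,L,\sigma,\rho$ introduced below. A quantity is $O(D)$ if its norm
is at most $CD$. A tilde hides logarithmic factors.

\section{Problem Statement}

For a horizon $T$ and a discount factor $\gamma$, consider
\begin{equation}\label{eq:problem}
\begin{aligned}
  \min_{\theta\in\real^d}\quad & V_0(\theta)=\mathbb{E}_{\pi_\theta}
  \Big[-\sum_{t=0}^T\gamma^tR_0(s_t,a_t,s_{t+1})\Big]\\
  \text{s.t.}\quad & V_1(\theta)=\mathbb{E}_{\pi_\theta}
  \Big[\sum_{t=0}^T\gamma^tR_1(s_t,a_t,s_{t+1})\Big]\le0 .
\end{aligned}
\end{equation}
We call $\theta$ \emph{safe} if $V_1(\theta)\le0$. The discounted sum
of $R_1$ along an episode is the \emph{cost} of that episode. A
\emph{problem} consists of a CMDP, a policy class, gradient
estimators, and an initial parameter $\theta_1$ that satisfy the
following two assumptions.

\begin{assumption}\thmtitle{Smoothness and bounded estimates}\label{as:smooth}
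  The functions $V_0,V_1$ are bounded in absolute value by $B$ and
  have $L$-Lipschitz gradients. An episode of $\pi_\theta$ has a cost
  in $[-B,B]$ and yields unbiased estimates of $\nabla V_0(\theta)$
  and $\nabla V_1(\theta)$ with norm at most $G$.
\end{assumption}

\begin{assumption}\thmtitle{Regular boundary and safe start}\label{as:cq}
  There are $\rho>0$ and $\sigma\in(0,G]$ such that
  $\norm{\nabla V_1(\theta)}\ge\sigma$ whenever
  $-\rho\le V_1(\theta)\le0$, and $V_1(\theta_1)\le-\rho$.
\end{assumption}

Assumption~\ref{as:smooth} holds for the usual policy gradient
estimators when $R_0,R_1$ are bounded and $\nabla\log\pi_\theta$ is
bounded and Lipschitz \citep[Lemma 2 and Appendix A]{MMC25}. The first
part of Assumption~\ref{as:cq} says that, for fixed $\alpha>0$,
$\norm{\nabla V_1}^2-2\alpha V_1$ is bounded away from zero on the
safe set. The convergence result of \citet{MMC25} assumes this along
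the iterates. We denote the averages over a batch of episodes by
$\widehat{V_1}$, $\widehat{\nabla V_0}$, and $\widehat{\nabla V_1}$.

With exact data, RL-SGF iterates the map
\begin{equation}\label{eq:p}
\begin{aligned}
  p(\theta)=\arg\min_{y}\ &\nabla V_0(\theta)^\top(y-\theta)
  +\tfrac1{2h}\norm{y-\theta}^2\\
  \text{s.t.}\ &\alpha hV_1(\theta)+\nabla V_1(\theta)^\top(y-\theta)
  +\tfrac1{2h}\norm{y-\theta}^2\le0,
\end{aligned}
\end{equation}
where $0<h<\min\{1/\alpha,1/L\}$, and measures accuracy by
$\norm{p(\theta)-\theta}$. By Lemma~\ref{lem:residual} in the
appendix, on the safe set this is equivalent up to constant factors to
the residual
\[
  r(\theta)=\inf_{\lambda\ge0}\Big(\norm{\nabla V_0(\theta)
  +\lambda\nabla V_1(\theta)}+\min\{\lambda,|V_1(\theta)|\}\Big).
\]
An \emph{$\epsilon$-KKT point} is a safe $\theta$ with
$r(\theta)\le\epsilon$. For small $\epsilon$, the multiplier at such a
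point is $O(1)$ by Assumption~\ref{as:cq}, so the common condition
$\lambda|V_1(\theta)|=O(\epsilon)$ also holds. The map $p$ preserves
safety and decreases $V_0$ by at least
$\frac12(\frac1h-L)\norm{p(\theta)-\theta}^2$
\citep[proof of Lemma 1]{MMC25}. It therefore reaches an
$\epsilon$-KKT point in $O(\epsilon^{-2})$ iterations.

We study methods that, at iteration $k$, run $N_k\ge1$ episodes of
$\pi_{\theta_k}$ and set
\begin{equation}\label{eq:class}
  \theta_{k+1}=\theta_k-\eta_k\widehat{\nabla V_0}(\theta_k)
  -\kappa_k\widehat{\nabla V_1}(\theta_k),
  \qquad \eta_k,\kappa_k\in[0,1].
\end{equation}
The multiplier is $\kappa_k/\eta_k$. The value $N_k=\infty$ stands for
exact data, and a method stops by taking $\eta_k=\kappa_k=0$ from some
index on. We call \eqref{eq:class} a \emph{cost-feedback method} if
$N_k,\eta_k,\kappa_k$ are measurable functions of a random seed and of
the costs observed before they are chosen. These functions are
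otherwise arbitrary, and may depend on the constants of the
assumptions and on the desired accuracy and confidence. Dual ascent,
PID updates, and switching between the two gradients according to the
cost, as in \citet{XLL21}, are rules of this kind. For $h\le1$, RL-SGF
also has the form \eqref{eq:class}, with $\eta_k+\kappa_k=h$
\citep[Lemma 3]{MMC25}, but its coefficients depend on the gradients.

A method is \emph{$\delta$-safe} if, on every problem, all of its
iterates are safe with probability at least $1-\delta$. We want to
know how many iterations and episodes a $\delta$-safe cost-feedback
method needs to reach an $\epsilon$-KKT point.

\section{RL-PI: Safe RL via Feedback Control of the Multiplier}

We begin with the method that turns out to be optimal. Define
\[
  c=\frac{\sigma^2}{2G^2}\le\frac12,\qquad \beta=\frac c4,\qquad
  \Lambda=\frac2c,\qquad \Gamma=(1+\Lambda)G .
\]
Given a stepsize $\eta>0$ and \emph{back-offs} $\mu_k\ge0$, let
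$\lambda_1=0$ and, for $k\ge2$,
\begin{equation}\label{eq:dual}
  \lambda_k=\Big[\lambda_{k-1}
  +\frac{\widehat{V_1}(\theta_k)-\widehat{V_1}(\theta_{k-1})
  +\beta\big(\widehat{V_1}(\theta_k)+\mu_k\big)}{\eta G^2}\Big]_+ .
\end{equation}
Apart from the back-off, this is the PI update, or dual optimistic
ascent, in the form studied by \citet{RL25}. Our contribution is the
choice of gains and its analysis. We refer to the resulting
Algorithm~\ref{alg} as RL-PI.

\begin{algorithm}[h]
  \caption{RL-PI}\label{alg}
  \begin{algorithmic}
    \STATE \textbf{Input}: $\eta$, $N$, $K$, $\theta_1$, and a back-off
    rule, \eqref{eq:mu-constant} or \eqref{eq:mu-adaptive};
    \FOR{$k=1,\dots,K$}
    \STATE Run $N$ episodes of $\pi_{\theta_k}$;
    \STATE Compute $\lambda_k$ from \eqref{eq:dual}, with $\lambda_1=0$;
    \STATE $w_k\leftarrow\widehat{\nabla V_0}(\theta_k)
    +\lambda_k\widehat{\nabla V_1}(\theta_k)$ and
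    $\theta_{k+1}\leftarrow\theta_k-\eta w_k$;
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

Randomness enters the analysis of RL-PI only through the next bound.

\begin{lemma}\thmtitle{Estimation error}\label{lem:noise}
  Let $\nu=\max\{B,G\}\sqrt{8\log(6K/\delta)/N}$. With probability at
  least $1-\delta$, for all $k\in[K]$ and $q\in\{0,1\}$,
  \begin{equation}\label{eq:good}
    |\widehat{V_1}(\theta_k)-V_1(\theta_k)|\le\nu,\qquad
    \big\lVert\widehat{\nabla V_q}(\theta_k)-\nabla V_q(\theta_k)\big\rVert\le\nu .
  \end{equation}
\end{lemma}
\begin{proof}
  The average of $N$ independent centered random vectors of norm at
  most $b$ has norm larger than $\nu$ with probability at most
  $2\exp(-N\nu^2/(2b^2))$ \citep[Theorem 3.5]{P94}. Apply this with
  $b=2\max\{B,G\}$, conditionally on the past, and take a union bound
  over the $3K$ estimates.
\end{proof}

Setting $\theta_0=\theta_1$, we consider a constant and an adaptive
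back-off:
\begin{subequations}
\begin{align}
  \mu_k&=\mu:=\frac{2L\Gamma^2\eta^2+4\nu}{c\beta},\label{eq:mu-constant}\\
  \mu_k&=\frac{2L\Gamma\eta\norm{\theta_k-\theta_{k-1}}+4\nu}{c\beta}.
  \label{eq:mu-adaptive}
\end{align}
\end{subequations}
With \eqref{eq:mu-constant} the multiplier depends only on costs. With
\eqref{eq:mu-adaptive} it also depends on the length of the last step.
In both cases we require
\begin{equation}\label{eq:small}
  \eta\Gamma\le\min\Big\{\frac12,\frac\sigma L,\frac{\beta\rho}{8G}\Big\},
  \qquad \mu\le\eta G^2 .
\end{equation}

\begin{remark}\thmtitle{Connection with RL-SGF}
  {\rm The constraint in \eqref{eq:p} is the sum of the predicted
  change of $V_1$, a multiple of $V_1$, and a curvature allowance. The
  numerator in \eqref{eq:dual} has the same three terms, with the
  prediction replaced by the change measured over the previous step.
  Thus RL-PI takes one dual ascent step on a delayed version of the
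  program that RL-SGF solves exactly. In particular, its multiplier
  starts to grow before the iterates reach the boundary.}
\end{remark}

We describe the closed loop through the slack $m_k=-V_1(\theta_k)$ and
the slack $v_k=m_k-m_{k+1}$ consumed by step $k$. Let $\bar g_k$ be
the average of $\nabla V_1$ over the segment from $\theta_k$ to
$\theta_{k+1}$, so that $v_k=-\eta\bar g_k^\top w_k$. Let
$c_k=\bar g_k^\top\nabla V_1(\theta_k)/G^2\in[-1,1]$. Whenever
$\lambda_k\le\Lambda$, condition \eqref{eq:small} gives
\begin{equation}\label{eq:step}
  \norm{\theta_{k+1}-\theta_k}\le\eta\Gamma,\qquad
  |v_k|\le\eta G\Gamma\le\beta\rho/8 .
\end{equation}
Hence, if $\lambda_{k-1}\le\Lambda$, either back-off satisfies
\begin{equation}\label{eq:mu-bounds}
  2L\Gamma\eta\norm{\theta_k-\theta_{k-1}}+4\nu\le c\beta\mu_k,
  \qquad \mu_k\le\mu\le\eta G^2 .
\end{equation}

\begin{lemma}\thmtitle{Closed-loop recursion}\label{lem:recursion}
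  Suppose that \eqref{eq:good} and \eqref{eq:small} hold, and let
  $k\in[K]$ satisfy $\lambda_k\le\Lambda$ and $0\le m_k\le\rho$. Then
  $c_k\ge c$. If also $k\ge2$ and $\lambda_{k-1}\le\Lambda$, then
  \begin{subequations}
  \begin{align}
    v_k&\le(1-c_k)v_{k-1}+c_k\beta m_k,\label{eq:upper}\\
    v_k&\ge(1-c_k)v_{k-1}+c_k\beta(m_k-2\mu_k)
    \quad\text{if }\lambda_k>0 .\label{eq:lower}
  \end{align}
  \end{subequations}
\end{lemma}
\begin{proof}
  By \eqref{eq:step}, $\bar g_k$ is within $L\eta\Gamma/2\le\sigma/2$
  of $\nabla V_1(\theta_k)$, whose norm is at least $\sigma$. Therefore
  $G^2c_k\ge\norm{\nabla V_1(\theta_k)}^2/2$ and $c_k\ge c$. For the
  second claim, smoothness and \eqref{eq:good} give
  \begin{equation}\label{eq:dw}
    \norm{w_k-w_{k-1}-(\lambda_k-\lambda_{k-1})\nabla V_1(\theta_k)}
    \le(1+\Lambda)\big(L\norm{\theta_k-\theta_{k-1}}+2\nu\big).
  \end{equation}
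  We insert this bound and $\norm{\bar g_k-\bar g_{k-1}}\le L\eta\Gamma$
  in the identity
  \[
    v_k-v_{k-1}=-\eta\bar g_k^\top(w_k-w_{k-1})
    +(\bar g_k-\bar g_{k-1})^\top(\theta_k-\theta_{k-1}).
  \]
  Since $2\eta\Gamma\le1$, we obtain
  \[
    v_k=v_{k-1}-c_k\,\eta G^2(\lambda_k-\lambda_{k-1})+e_k,\qquad
    |e_k|\le2L\Gamma\eta\norm{\theta_k-\theta_{k-1}}+\nu .
  \]
  By \eqref{eq:dual} and \eqref{eq:good}, there is $\zeta_k$ with
  $|\zeta_k|\le3\nu$ such that
  \begin{equation}\label{eq:dual-true}
    \eta G^2\lambda_k=\big[\eta G^2\lambda_{k-1}+v_{k-1}
    -\beta(m_k-\mu_k)+\zeta_k\big]_+ .
  \end{equation}
  Hence $v_k\le(1-c_k)v_{k-1}+c_k\beta(m_k-\mu_k)+e_k-c_k\zeta_k$, with
  equality if $\lambda_k>0$. Both inequalities follow, because
  $|e_k|+|\zeta_k|\le c_k\beta\mu_k$ by \eqref{eq:mu-bounds}.
\end{proof}

\section{Anytime Safety and Convergence Properties of RL-PI}

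The next result bounds the consumption of slack from both sides. The
upper bound is a discrete-time barrier inequality \citep{AS17}. It is
kept invariant in the manner of higher-order barrier functions
\citep{NS16}, although here the gain $c_k$ is unknown. The lower bound
says that a positive multiplier does not hold the iterates far from
the boundary. To state it, let $\bar\mu_0=0$ and
$\bar\mu_k=\max\{4\mu_k,(1-\beta)\bar\mu_{k-1}\}$.

\begin{proposition}\thmtitle{Safety guarantees of RL-PI}\label{prop:safety}
  Suppose that \eqref{eq:good} and \eqref{eq:small} hold. With either
  back-off, for every $k\in[K]$,
  \begin{enumerate}
  \item $\lambda_k\le\Lambda$;
  \item $V_1(\theta_{k+1})\le V_1(\theta_k)/(1+2\beta)<0$;
  \item if $\lambda_k>0$, then $m_k,m_{k+1}\le\rho$ and
    $v_k\ge\beta(m_k-\bar\mu_k)$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  We use induction on $k$. Assume the three claims for all smaller
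  indices, so that $m_1,\dots,m_k>0$. Claims (i) and (iii) are trivial
  for $k=1$.

  (i): Since $\eta G\Lambda\le1$, we have
  $v_{k-1}=-\eta\bar g_{k-1}^\top w_{k-1}
  \le\eta G^2(1-c_{k-1}\lambda_{k-1})+\nu$. Also
  $4\nu+\beta\mu_k\le\eta G^2$ by \eqref{eq:mu-bounds}. Thus
  \eqref{eq:dual-true} gives
  \[
    \lambda_k\le\Big[(1-c_{k-1})\lambda_{k-1}+2
    -\frac{\beta m_k}{\eta G^2}\Big]_+ .
  \]
  If $m_{k-1}\le\rho$, then $c_{k-1}\ge c$ and
  $\lambda_k\le(1-c)\Lambda+2=\Lambda$. Otherwise $m_k\ge\rho/2$ by
  \eqref{eq:step}. Then $\beta m_k/(\eta G^2)\ge4(1+\Lambda)$ by
  \eqref{eq:small}, and $\lambda_k=0$.

  (ii): The claim is equivalent to $v_k\le2\beta m_k/(1+2\beta)$, and
  also to $v_k\le2\beta m_{k+1}$. If $m_k\ge\rho$, which covers $k=1$,
  it follows from \eqref{eq:step}. Otherwise we use
  $v_{k-1}\le2\beta m_k$ and $c_k\ge4\beta$ in \eqref{eq:upper} to get
  \[
    v_k\le(2-c_k)\beta m_k\le2\beta(1-2\beta)m_k
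    \le\frac{2\beta m_k}{1+2\beta}.
  \]

  (iii): Let $\lambda_k>0$. We first show that
  \begin{equation}\label{eq:previous}
    v_{k-1}\ge\beta m_k-\frac{\beta\bar\mu_k}{(1-\beta)^2}.
  \end{equation}
  If $\lambda_{k-1}=0$, then \eqref{eq:dual-true} gives
  $v_{k-1}\ge\beta(m_k-\mu_k)-3\nu\ge\beta(m_k-2\mu_k)$, which is
  enough. If $\lambda_{k-1}>0$, then (iii) at $k-1$ and
  $m_{k-1}=m_k+v_{k-1}$ give
  $v_{k-1}\ge\beta(m_k-\bar\mu_{k-1})/(1-\beta)$. This is enough
  because $m_k>0$ and $\bar\mu_{k-1}\le\bar\mu_k/(1-\beta)$.

  Now $\bar\mu_k\le4\mu\le4\eta G\Gamma\le\rho/16$ and
  $(1-\beta)^{-2}\le2$. So \eqref{eq:previous} and \eqref{eq:step}
  imply $m_k\le\rho/4$ and $m_{k+1}\le\rho$. We may therefore insert
  \eqref{eq:previous} in \eqref{eq:lower}, which yields
  \[
    v_k\ge\beta m_k-\beta\bar\mu_k
    \Big(\frac{1-c_k}{(1-\beta)^2}+\frac{c_k}2\Big).
  \]
  The factor in parentheses is at most one, since
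  $1-c_k\le(1-c_k/2)^2$ and $(1-\beta)^2\ge1-c_k/2$.
\end{proof}

We turn to convergence. From now on $\eta\le\eta_0$ and
$\nu\le\eta_0\eta$, where $\eta_0>0$ is sufficiently small and depends
only on $B,G,L,\sigma,\rho$. In particular, \eqref{eq:small} holds and
$\eta L(1+\Lambda)\le1/2$. On the event \eqref{eq:good}, the vector
$w_k$ is within $(1+\Lambda)\nu$ of the gradient of
$V_0+\lambda_kV_1$ at $\theta_k$. The descent lemma and Young's
inequality then give
\begin{equation}\label{eq:descent}
  V_0(\theta_{k+1})-V_0(\theta_k)+\lambda_kv_k
  \le-\frac\eta2\norm{w_k}^2+C\eta\nu^2 .
\end{equation}
If $\lambda_k>0$, Proposition~\ref{prop:safety}(iii) gives
$m_k\le\bar\mu_k+v_k/\beta\le\bar\mu_k+C\norm{w_k}$. Taking
$\lambda=\lambda_k$ in the definition of $r$ and using
$\nu\le\bar\mu_k$, we obtain for every $k\in[K]$
\begin{equation}\label{eq:r-bound}
  r(\theta_k)\le C\big(\norm{w_k}+\bar\mu_k\big).
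\end{equation}

For the constant back-off we will take $\eta$ of order $\sqrt\epsilon$
and $\nu$ of order $\epsilon$. Estimation errors can then move
$\lambda_k$ by $\nu/\eta\approx\sqrt\epsilon$, so $\norm{w_k}$ need
not become as small as $\epsilon$. These fluctuations act along
$\nabla V_1$ and largely cancel over time. To exploit this, we analyze
the steps near the boundary in blocks, with a merit function based on
the least-squares multiplier as in \citet{F70}.

\begin{proposition}\thmtitle{Convergence with constant back-off}\label{prop:constant}
  Let $\eta\le\eta_0$ and $\nu\le\eta_0\eta$. On the event
  \eqref{eq:good}, RL-PI with \eqref{eq:mu-constant} satisfies
  \[
    \frac1K\sum_{k=1}^Kr(\theta_k)^2
    \le C\Big(\frac1{\eta K}+\eta^4+\nu^2\Big).
  \]
\end{proposition}
\begin{proof}
  Here $\bar\mu_k=M:=4\mu\le\rho/16$ for all $k\ge1$. Define
  \[
    \lambda^*(\theta)=\frac{[-\nabla V_0(\theta)^\top\nabla V_1(\theta)]_+}
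    {\max\{\norm{\nabla V_1(\theta)}^2,\sigma^2\}},\qquad
    \Psi_k=V_0(\theta_k)+\lambda^*(\theta_k)[M-m_k]_+ .
  \]
  The function $\lambda^*$ is bounded by $C$ and $C$-Lipschitz, and
  $|\Psi_k|\le C$. Let $t_0>0$ be a small constant, fixed below, and
  take $\eta_0\le t_0$. Put $n=\lceil t_0/\eta\rceil$ and
  $t=n\eta\in[t_0,2t_0]$. Starting from $j=1$, we split the indices
  into consecutive pieces $\{j,\dots,j'-1\}$, where $j'=j+1$ if
  $m_j>2M$ and $j'=j+n$ otherwise. We claim that each piece with
  $j'\le K+1$ satisfies
  \begin{equation}\label{eq:piece}
    \Psi_{j'}-\Psi_j\le\eta\sum_{k=j}^{j'-1}
    \Big(-\frac{r(\theta_k)^2}{C}+C\mu^2\Big).
  \end{equation}
  An unfinished last piece contributes at most $2t_0G^2$ to
  $\eta\sum_{k\le K}r(\theta_k)^2$, because $r\le G$. Summing
  \eqref{eq:piece} therefore proves the result.

  If $m_j>2M$, then Proposition~\ref{prop:safety} gives $m_{j+1}>M$
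  and $\lambda_jv_j\ge0$. Thus $\Psi$ equals $V_0$ at both ends, and
  \eqref{eq:piece} follows from \eqref{eq:descent} and
  \eqref{eq:r-bound}.

  Suppose now that $m_j\le2M$. Until $t_0$ is fixed, the constants do
  not depend on it. Let
  \[
    g_q=\nabla V_q(\theta_j),\quad \lambda=\lambda^*(\theta_j),\quad
    W=g_0+\lambda g_1,\quad
    D=\mu+\max_{j\le k\le j'}\norm{\theta_k-\theta_j}.
  \]
  Since $\norm{g_1}\ge\sigma$, we have $W^\top g_1=[g_0^\top g_1]_+$
  and $\lambda W^\top g_1=0$. For $j\le k<j'$ we have
  $w_k=g_0+\lambda_kg_1+O(D)$ and $\bar g_k=g_1+O(D)$. As
  $\lambda_k\ge0$, it follows that
  \begin{equation}\label{eq:W}
    W^\top w_k\ge\norm W^2-C\norm WD .
  \end{equation}

  We first bound $D$. By Proposition~\ref{prop:safety}(iii), a step
  with $\lambda_k>0$ does not increase $[m_k-M]_+$. A step with
  $\lambda_k=0$ has
  $m_{k+1}-m_k=\eta\bar g_k^\top w_k\le\eta(g_0^\top g_1+CD)$. Hence,
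  for $j\le k\le j'$,
  \begin{equation}\label{eq:slack}
    [m_k-M]_+\le[m_j-M]_++t\,[g_0^\top g_1+CD]_+ .
  \end{equation}
  Since $g_0^\top g_1\le G\norm W$, this gives
  $0<m_k\le2M+Ct(\norm W+D)$. Using
  $\norm{\theta_k-\theta_j}\le\min\{t\Gamma,D\}$, we obtain
  \[
    |g_1^\top(\theta_k-\theta_j)|\le|m_k-m_j|
    +\frac L2\norm{\theta_k-\theta_j}^2\le2M+Ct(\norm W+D).
  \]
  The component of $\theta_k-\theta_j$ orthogonal to $g_1$ has norm at
  most $t(\norm W+CD)$. Therefore $D\le C\mu+Ct(\norm W+D)$ and, for
  $t_0$ small enough,
  \begin{equation}\label{eq:D}
    D\le C(\mu+t\norm W).
  \end{equation}

  Next, the identity $[M-m]_+=M-m+[m-M]_+$ gives
  \begin{align*}
    \Psi_{j'}-\Psi_j
    ={}&(V_0+\lambda V_1)(\theta_{j'})-(V_0+\lambda V_1)(\theta_j)\\
    &+\lambda\big([m_{j'}-M]_+-[m_j-M]_+\big)\\
    &+\big(\lambda^*(\theta_{j'})-\lambda\big)[M-m_{j'}]_+ .
  \end{align*}
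  By smoothness and \eqref{eq:W}, the first line is at most
  $-t\norm W^2+Ct\norm WD+CD^2$. The second vanishes if $\lambda=0$.
  If $\lambda>0$, then $g_0^\top g_1\le-\sigma^2\lambda$, and
  \eqref{eq:slack} bounds it by
  $t\lambda[CD-\sigma^2\lambda]_+\le CD^2$. The third is at most
  $CDM\le CD^2$. With \eqref{eq:D}, we conclude that
  \[
    \Psi_{j'}-\Psi_j\le-t\norm W^2+C\big(t^2\norm W^2+\mu^2\big)
    \le-\frac t2\norm W^2+C\mu^2
  \]
  for $t_0$ small enough. We now fix $t_0$. For $j\le k<j'$, using
  $\lambda$ in the definition of $r$ gives
  $r(\theta_k)\le\norm W+CD+m_k\le C(\norm W+\mu)$. Since
  $n\eta=t\ge t_0$, inequality \eqref{eq:piece} follows.
\end{proof}

The term $\eta^4$ appears because the constant back-off guards against
the longest possible step. The adaptive back-off shrinks as the
iterates slow down, and this removes the term.

\begin{proposition}\thmtitle{Convergence with adaptive back-off}\label{prop:adaptive}
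  Let $\eta\le\eta_0$ and $\nu\le\eta_0\eta$. On the event
  \eqref{eq:good}, RL-PI with \eqref{eq:mu-adaptive} satisfies
  \[
    \frac1K\sum_{k=1}^Kr(\theta_k)^2
    \le C\Big(\frac1{\eta K}+\frac{\nu^2}{\eta^2}\Big).
  \]
  In particular, with exact data and a fixed stepsize, all iterates
  are safe and $r(\theta_k)\to0$.
\end{proposition}
\begin{proof}
  Let $Q^2=\sum_{k\le K}\norm{w_k}^2$, and define $u_1=0$ and
  $u_{k+1}=(1-\beta)u_k+\beta\bar\mu_k$. We have
  $\bar\mu_k\le4\sum_{i\le k}(1-\beta)^{k-i}\mu_i$ and
  $\mu_i\le C(\eta^2\norm{w_{i-1}}+\nu)$, where $w_0=0$. By Young's
  convolution inequality,
  \begin{equation}\label{eq:l2}
    \Big(\sum_{k\le K}u_k^2\Big)^{1/2}
    \le\Big(\sum_{k\le K}\bar\mu_k^2\Big)^{1/2}
    \le C\big(\eta^2Q+\nu\sqrt K\big).
  \end{equation}
  Write $m_k=b_k+[m_k-u_k]_+$, where $b_k=\min\{m_k,u_k\}\ge0$. If
  $\lambda_k>0$, Proposition~\ref{prop:safety}(iii) gives
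  $m_{k+1}-u_{k+1}\le(1-\beta)(m_k-u_k)$, so $[m_k-u_k]_+$ does not
  increase. Summation by parts yields
  \[
    -\sum_{k=1}^K\lambda_kv_k\le\sum_{k=1}^K\lambda_k(b_{k+1}-b_k)
    \le\Lambda B+\sum_{k=2}^K[\lambda_{k-1}-\lambda_k]_+\,u_k .
  \]
  If $\lambda_{k-1}>\lambda_k$, then $\lambda_{k-1}>0$, so
  $m_k\le\rho$ and $\norm{\nabla V_1(\theta_k)}\ge\sigma$. Hence
  \eqref{eq:dw} gives
  $[\lambda_{k-1}-\lambda_k]_+\le C(\norm{w_k}+\norm{w_{k-1}}+\nu)$.
  We sum \eqref{eq:descent} and use the Cauchy--Schwarz inequality
  with \eqref{eq:l2} to get
  \[
    \frac\eta2Q^2\le C+C\big(Q+\nu\sqrt K\big)\big(\eta^2Q+\nu\sqrt K\big).
  \]
  For $\eta_0$ small, the right side is at most
  $C+\eta Q^2/4+CK\nu^2/\eta$. Thus $Q^2\le C/\eta+CK\nu^2/\eta^2$,
  and the bound follows from \eqref{eq:r-bound} and \eqref{eq:l2}.
  When $\nu=0$, it shows that $\sum_kr(\theta_k)^2<\infty$.
\end{proof}

\begin{corollary}\thmtitle{Complexity of RL-PI}\label{cor:upper}
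  Let $\delta\in(0,1)$ and let $\epsilon>0$ be small enough. RL-PI can
  be tuned so that, with probability at least $1-\delta$, all of its
  iterates are safe and at least nine tenths of
  $\theta_1,\dots,\theta_K$ are $\epsilon$-KKT points. It uses
  $N=O(\epsilon^{-2}\log\frac1{\epsilon\delta})$ episodes per
  iteration and
  \begin{enumerate}
  \item $K=O(\epsilon^{-5/2})$ iterations with the back-off
    \eqref{eq:mu-constant};
  \item $K=O(\epsilon^{-2})$ iterations with the back-off
    \eqref{eq:mu-adaptive}.
  \end{enumerate}
\end{corollary}
\begin{proof}
  Let $\eta$ be a small multiple of $\sqrt\epsilon$ in case (i), and
  $\eta=\eta_0$ in case (ii). Let $K$ be a large multiple of
  $1/(\eta\epsilon^2)$, and choose $N$ so that $\nu$ is a small
  multiple of $\epsilon$. On the event of Lemma~\ref{lem:noise}, the
  three propositions give safety and
  $\frac1K\sum_kr(\theta_k)^2\le\epsilon^2/10$.
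\end{proof}

Capping $\lambda_k$ at $\Lambda$ changes nothing on the event
\eqref{eq:good}. With this cap, case (i) is a $\delta$-safe
cost-feedback method.

\section{Complexity Limits of Cost Feedback}

In this section we show that Corollary~\ref{cor:upper}(i) has the best
possible exponents. The construction has two parts. The first forces
the iterates to spend a time of order $\epsilon^{-2}$, measured by the
sum of the stepsizes, within $O(\epsilon)$ of the boundary. The second
is a coordinate that rests near a saddle and stays invisible in the
cost. It can leave the saddle at any moment and then use up a slack of
order $\epsilon$ in a time of order $\sqrt\epsilon$. Near the
boundary, a safe method must therefore measure the cost to accuracy
$\epsilon$ once every $\sqrt\epsilon$ units of time. Throughout the
section, $\epsilon$ is sufficiently small and all constants are
absolute.

\smallskip\noindent\textbf{Value functions:} Let $\omega=2\epsilon$,
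$\ell=6\omega$, and $\tau=8\sqrt\ell$. Define
\[
  \phi(t)=\begin{cases}0,&t\le1,\\1-\cos(t-1),&1\le t\le1+\pi,\\
  2,&t\ge1+\pi,\end{cases}\qquad
  \psi(x)=\begin{cases}-1,&x\le-\pi/2,\\ \sin x,&|x|\le\pi/2,\\
  1,&x\ge\pi/2.\end{cases}
\]
Fix a smooth function $\chi$ with $0\le\chi'\le1$, $\chi(t)=t$ on
$[-4,4]$, and $\chi'=0$ outside $[-5,5]$. Fix a smooth compactly
supported $f$ with $f(z)=-z^2/2$ on $[-2,2]$. For $\theta=(x,y,z)$,
let
\begin{align*}
  V_0(\theta)&=-2\omega\chi(x)-\chi(\omega y)
  +\omega\ell\,\phi(-x/\ell)\sin(y/\ell)+f(z),\\
  V_1(\theta)&=\psi(x)+\phi(z).
\end{align*}
These functions, their gradients, and the Lipschitz constants of their
gradients are bounded independently of $\epsilon$. We have
$|\partial_xV_0|,|\partial_yV_0|\le3\omega$ everywhere, and
\begin{equation}\label{eq:partials}
  \partial_xV_0\le-\omega\ \text{ if }|x|\le4,\qquad
  \partial_yV_0=\omega\big(\phi(-x/\ell)\cos(y/\ell)-1\big)
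  \ \text{ if }|y|\le4/\omega .
\end{equation}
The initial parameter is $\theta_1=(-\pi/2,0,z_1)$ with $z_1\in[0,1]$,
so $V_1(\theta_1)=-1$. Assumption~\ref{as:cq} holds with
$\rho=\sigma=1/2$. Indeed, if $V_1\in[-1/2,0]$, the numbers $-\psi(x)$
and $1-\phi(z)$ are at most one and their sum lies in $[1,3/2]$. Both
are then nonnegative and one is at most $3/4$, so
$\norm{\nabla V_1}^2=2-\psi(x)^2-(1-\phi(z))^2\ge7/16$.

\smallskip\noindent\textbf{Environment and policy:} The CMDP moves in
one step from its initial state to an absorbing state, where reward
and cost vanish and the policy is uniform. Actions are pairs
$a=(a^0,a^1)\in\{-1,1\}^2$. Let $B$ be a constant with
$|V_0|,|V_1|\le B/2$. At the initial state, set
\[
  \pi_\theta(a)=\prod_{q=0}^1\frac{1+a^qV_q(\theta)/B}2,\qquad
  R_0=-Ba^0,\qquad R_1=Ba^1 .
\]
The value functions in \eqref{eq:problem} are then $V_0$ and $V_1$,
and $\nabla\log\pi_\theta$ is bounded and Lipschitz. Each episode has
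cost $\pm B$, and both outcomes have probability at least $1/4$. The
gradient estimators sum over all four actions, which makes them exact.
Hence Assumption~\ref{as:smooth} holds with absolute constants
$B,G,L$. The problems in this family differ only in $z_1$.

\smallskip\noindent\textbf{Analysis:} Fix a $\delta$-safe
cost-feedback method. Define a clock by $t_1=0$ and
$t_{k+1}=t_k+\log(1+\eta_k)$. The updates of $(x_k,y_k)$ do not
involve $z_k$. Thus $x_k,y_k,t_k,N_k$ are functions of the seed and of
the costs observed before iteration $k$, and these functions do not
depend on $z_1$. Since $\eta_k\le2(t_{k+1}-t_k)$ and $6\omega=\ell$,
for $i\le k$ we have
\begin{equation}\label{eq:speed}
  x_k-x_i+\sum_{j=i}^{k-1}\kappa_j\psi'(x_j)\le\ell(t_k-t_i),\qquad
  |y_k-y_i|\le\ell(t_k-t_i),
\end{equation}
where the terms of the sum are nonnegative. Let $\Pb_0$ be the law of
the run with $z_1=0$. In this run $z_k=0$ for all $k$.

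\begin{lemma}\thmtitle{Small slack requires recent episodes}\label{lem:probe}
  For $t^*\ge0$, let $E(t^*)$ be the event that some index $k$
  satisfies
  \begin{enumerate}
  \item $t^*+\tau\le t_k\le t^*+2\tau$;
  \item $x_k\ge-6\ell$, and $x_i\le0$ for all $i\le k$;
  \item $\sum_{i\in I}N_i\le\epsilon^{-2}$, where
    $I=\{i<k:t_i>t^*\}$.
  \end{enumerate}
  Then $\Pb_0(E(t^*))\le C\sqrt\delta$.
\end{lemma}
\begin{proof}
  Let $\Pb_1$ be the law of the run with $z_1=e^{-t^*}$. Consider such
  a run and an index $k$ satisfying (i)--(iii). For $i\in I$,
  \eqref{eq:speed} gives $x_i\in[-7\ell,0]$, so $\psi'(x_i)\ge1/2$. If
  $I$ is nonempty, we apply \eqref{eq:speed} from its first index. In
  either case, $\sum_{i\in I}\kappa_i\le14\ell$.

  Put $\bar z_i=e^{t_i-t^*}$, so that $\bar z_1=z_1$ and
  $\bar z_i\le e^{2\tau}\le2$ for $i\le k$. As long as $z_i\in[0,2]$,
  the update is $z_{i+1}=(1+\eta_i)z_i-\kappa_i\phi'(z_i)$, that is,
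  \[
    \frac{z_{i+1}}{\bar z_{i+1}}=\frac{z_i}{\bar z_i}
    -\frac{\kappa_i\phi'(z_i)}{\bar z_{i+1}} .
  \]
  While $t_i\le t^*$, we have $z_i=\bar z_i\le1$ and the last fraction
  vanishes. For $i\in I$ it lies in $[0,\kappa_i]$. By induction,
  $(1-14\ell)\bar z_i\le z_i\le\bar z_i$ for all $i\le k$. In
  particular $z_k\ge(1-14\ell)(1+\tau)\ge1+\tau/2$, and
  \[
    V_1(\theta_k)\ge-6\ell+1-\cos(\tau/2)\ge-6\ell+\tau^2/10>0 .
  \]
  The method is $\delta$-safe, so $\Pb_1(E(t^*))\le\delta$. The same
  bounds show that $\phi(z_i)=0$ when $t_i\le t^*$, and that
  $\phi(z_i)\le(e^{2\tau}-1)^2/2\le C\epsilon$ for $i\in I$.

  We finish with a standard change of measure. Condition on the seed.
  The event $E(t^*)$ is a countable disjoint union of records $H$,
  each listing the observations made before the first $k$ that
  satisfies (i)--(iii). By (iii), an exact value can appear in $H$
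  only when $t_i\le t^*$, and then it is the same in both problems.
  Each binary cost in $H$ has conditional laws $p_0$ and $p_1$ under
  $\Pb_0$ and $\Pb_1$. They agree except for at most $\epsilon^{-2}$
  episodes, for which
  \[
    Z:=\sum_{o=\pm B}\frac{p_0(o)^2}{p_1(o)}
    =1+\frac{(p_0(B)-p_1(B))^2}{p_1(B)p_1(-B)}\le1+C\epsilon^2 .
  \]
  Let $\mathbb Q$ be the law obtained from $\Pb_1$ by drawing every
  binary cost from $p_0^2/(Zp_1)$ instead. Multiplying the conditional
  probabilities gives
  $\Pb_0(H)^2/\Pb_1(H)\le(1+C\epsilon^2)^{1/\epsilon^2}\mathbb Q(H)
  \le C\,\mathbb Q(H)$. By the Cauchy--Schwarz inequality,
  \[
    \Pb_0(E(t^*))^2\le\sum_H\Pb_1(H)\cdot\sum_H\frac{\Pb_0(H)^2}{\Pb_1(H)}
    \le C\,\Pb_1(E(t^*)).
  \]
  Averaging over the seed with Jensen's inequality gives the result.
\end{proof}

\begin{proposition}\thmtitle{Lower bound for cost-feedback methods}\label{prop:lower}
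  There are absolute constants $B,G,L,c_0,\epsilon_0>0$ for which the
  following holds with $\sigma=\rho=1/2$. Let $\epsilon\le\epsilon_0$
  and $0\le\delta\le\epsilon^{11}$, and run any $\delta$-safe
  cost-feedback method on the problem above with $z_1=0$. With
  probability at least $9/10$, every $K$ for which $\theta_K$ is an
  $\epsilon$-KKT point satisfies
  \[
    K\ge c_0\,\epsilon^{-5/2}\qquad\text{and}\qquad
    \sum_{k<K}N_k\ge c_0\,\epsilon^{-9/2}.
  \]
\end{proposition}
\begin{proof}
  We work on the event that all iterates are safe and that $E(j\tau)$
  fails for every integer $0\le j\le\epsilon^{-5}$. By
  Lemma~\ref{lem:probe}, its probability is at least
  $1-\delta-C\epsilon^{-5}\sqrt\delta\ge9/10$. On this event
  $x_k\le0$ for all $k$. Let $\theta_K$ be an $\epsilon$-KKT point. If
  $K>\epsilon^{-9/2}$, both bounds hold because $N_k\ge1$. We may
  therefore assume that $t_K\le K\le\epsilon^{-9/2}\le\tau\epsilon^{-5}$.

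  Let $k\le K$ satisfy $x_k\ge-6\ell$. Since $x_1=-\pi/2$,
  \eqref{eq:speed} gives $t_k\ge2$. Hence
  $(j+1)\tau\le t_k<(j+2)\tau$ for some integer
  $0\le j\le\epsilon^{-5}$. As $E(j\tau)$ fails, we obtain
  \begin{equation}\label{eq:recent}
    k\le K,\ \ x_k\ge-6\ell\quad\Longrightarrow\quad
    \sum_{i<k:\ t_i>t_k-2\tau}N_i>\epsilon^{-2}.
  \end{equation}
  In particular the sum is nonempty, so $t_{k-1}>t_k-2\tau$ for such
  $k$.

  We next show that $y_K>4/\omega$. One step decreases $x$ by at most
  $1+3\omega$. By \eqref{eq:partials}, it does not decrease $x$ if
  $x\in[-3,-\pi/2]$, where $\psi'=0$. Thus $x_k\ge-3$ for all $k$.
  Likewise, one step changes $y$ by at most $3\omega=\ell/2$, and does
  not decrease it if $y\in[-4\ell,-3\ell]$, where $\cos(y/\ell)<0$.
  Thus $y_k\ge-4\ell$ for all $k$. Now take $\theta=(x,y,0)$ with
  $x\in[-3,0]$ and $|y|\le4/\omega$, and let $\lambda\ge0$. If
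  $x\ge-\ell$, the $y$-component of $\nabla V_0+\lambda\nabla V_1$
  equals $-\omega$. If $x<-\ell$, its $x$-component is at most
  $\lambda-\omega$, and $|V_1(\theta)|\ge\sin\ell\ge\omega$. Since
  $[\omega-\lambda]_++\min\{\lambda,\omega\}=\omega$, in both cases
  $r(\theta)\ge\omega>\epsilon$. Hence $y_K>4/\omega$.

  Let $J=\lfloor2/(\pi\omega\ell)\rfloor$. For $j\in[J]$, let $k_j<K$
  be the first index with $y_{k_j+1}>2\pi j\ell$. Then
  $y_{k_j}/\ell\in(2\pi j-\frac12,2\pi j]$, so
  $\cos(y_{k_j}/\ell)>1/2$. Since $y$ increases at this step,
  \eqref{eq:partials} forces $\phi(-x_{k_j}/\ell)<2$, and therefore
  $x_{k_j}>-5\ell$. By \eqref{eq:speed}, the intervals
  $(t_{k_j}-1,t_{k_j}]$ are disjoint, and every $i\le k_j$ with
  $t_i>t_{k_j}-1$ has $x_i\ge-6\ell$.

  Each of these intervals contains $\lfloor1/(4\tau)\rfloor$ disjoint
  subintervals $(u-4\tau,u]$. Fix one, and let $i\le k_j$ be the last
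  index with $t_i\le u$. If $i=k_j$, then $t_i=u$. Otherwise
  $t_{i+1}>u$, and \eqref{eq:recent} at $i+1$ gives $t_i>u-2\tau$. In
  both cases $t_i\in(u-2\tau,u]$. Applying \eqref{eq:recent} at $i$
  shows that more than $\epsilon^{-2}$ episodes are run before
  iteration $K$ with the clock in $(u-4\tau,u]$. So each of the
  $J\lfloor1/(4\tau)\rfloor\ge c_0\epsilon^{-5/2}$ subintervals
  accounts for at least one iteration and more than $\epsilon^{-2}$
  episodes.
\end{proof}

The proof uses safety only on problems that differ in $z_1$, so it
applies even to methods designed for this particular CMDP. Because
$N_k=\infty$ is allowed, the bound on $K$ also holds with exact data.
Combining it with Corollary~\ref{cor:upper}(i) answers our question.

\begin{corollary}\thmtitle{Price of anytime safety}\label{cor:main}
  For the constants of Proposition~\ref{prop:lower} and
  $\delta=\epsilon^b$, with $b\ge11$ fixed, the optimal worst-case
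  complexity of reaching an $\epsilon$-KKT point with probability at
  least $1/2$ by a $\delta$-safe cost-feedback method is
  $\Theta(\epsilon^{-5/2})$ iterations and
  $\tilde\Theta(\epsilon^{-9/2})$ episodes. RL-PI with constant
  back-off attains both bounds at once.
\end{corollary}

\section{Conclusions}

We have found the complexity of anytime safe learning when the
stepsize and the multiplier are driven by observed costs. A PI update
with constant gains is optimal in this class, and it needs a factor
$\epsilon^{-1/2}$ more iterations than RL-SGF does with exact data.
The loss arises because the cost does not reveal how fast the policy
is moving along the boundary. Giving the controller the length of the
last step removes it, without solving the program \eqref{eq:p}. Our
lower bound is proved for polynomially small failure probability, for
the bounded nonnegative coefficients in \eqref{eq:class}, and for the
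accuracy measure of \citet{MMC25}. We do not know the optimal
exponents for constant failure probability, or when complementarity is
measured only by $\lambda|V_1|$. Extending RL-PI to several
constraints also remains open.

\appendix
\section{Measures of accuracy}

\begin{lemma}\thmtitle{Equivalence of residuals}\label{lem:residual}
  Under Assumptions~\ref{as:smooth} and~\ref{as:cq}, there is
  $C_\alpha>0$, depending only on $\alpha,G,\sigma,\rho$, such that
  every safe $\theta$ satisfies
  \[
    r(\theta)/C_\alpha\le\norm{p(\theta)-\theta}/h\le C_\alpha\,r(\theta).
  \]
\end{lemma}
\begin{proof}
  Write $g_q=\nabla V_q(\theta)$, $m=-V_1(\theta)$, and
  $\xi=(p(\theta)-\theta)/h$. Completing squares in \eqref{eq:p} shows
  that $\xi=\Pi(-g_0)$, where $\Pi$ is the projection onto the ball
  with center $-g_1$ and radius
  \[
    \varrho=\big(\norm{g_1}^2+2\alpha m\big)^{1/2}
    \ge\varrho_0:=\min\{\sigma,\sqrt{2\alpha\rho}\}.
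  \]
  The ball contains the origin, so $\norm\xi\le G$. Moreover
  $g_0+ug_1=-(1+u)\xi$, where
  $1+u=\max\{1,\norm{g_0-g_1}/\varrho\}\le2G/\varrho_0$. If $u>0$,
  then $\xi$ lies on the sphere, so
  $\alpha m=g_1^\top\xi+\norm\xi^2/2\le\frac32G\norm\xi$. Taking
  $\lambda=u$ in the definition of $r$ proves the first inequality.

  For the second, let $\lambda\ge0$. Since $\Pi$ is nonexpansive,
  $\norm\xi\le\norm{g_0+\lambda g_1}+\norm{\Pi(\lambda g_1)}$. Also
  \[
    \norm{\Pi(\lambda g_1)}=\min\{\lambda\norm{g_1},\varrho-\norm{g_1}\}
    \le\min\{G\lambda,2\alpha m/\varrho_0\}.
  \]
  It remains to take the infimum over $\lambda$.
\end{proof}

\end{document}
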